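# A short convergence proof for the proximal method with logarithmic barrier for monotone complementarity problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the proximal method with the regularized logarithmic barrier of Attouch and Teboulle, applied to a solvable nonlinear complementarity problem in $\mathbb{R}^n$ whose operator is maximal monotone and has a domain meeting the open positive orthant. Gárciga Otero and Iusem proved that the averaged primal and dual iterates are bounded and that their cluster points solve the problem. They assumed that the nonnegative orthant lies in the interior of the domain and that the regularization coefficients are bounded away from zero. We give a short proof of their theorem from two tangent-line inequalities and the definition of maximal monotonicity. It needs no interiority assumption, and it asks only that the coefficients have infinite sum. By a separate argument we show that, for coefficients bounded away from zero, the primal iterates themselves converge to a solution, without paramonotonicity or the cut property.

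## 1 Introduction

Let $T:\mathbb{R}^n\to\mathcal{P}(\mathbb{R}^n)$ be a point-to-set operator with domain $D(T)$. The *nonlinear complementarity problem* NCP($T$) asks for a pair $(x^*,u^*)$ such that

$$u^*\in T(x^*),\qquad x^*\ge 0,\qquad u^*\ge 0,\qquad \langle u^*,x^*\rangle=0. \tag{1}$$

This is the variational inequality problem for $T$ on the nonnegative orthant $\mathbb{R}^n_+$. We call $(x^*,u^*)$ a *solution pair* and $x^*$ a *solution*. We write $S$ for the set of solutions and $\mathbb{R}^n_{++}$ for the interior of the orthant.

The proximal point method ([14], [19]) replaces such a problem by a sequence of regularized ones. In its interior variants, the iterate $y^k$ is the zero of $\lambda_kT+d'(\cdot,y^{k-1})$. Here $\lambda_k>0$ is a *regularization coefficient*, and $d'$ is the gradient, in the first argument, of a distance-like function which keeps the iterates in $\mathbb{R}^n_{++}$. Our subject is the choice

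$$d(x,y)=\frac{\nu}{2}\|x-y\|^2+\mu\sum_{j=1}^n y_j\,\varphi(x_j/y_j),\qquad \varphi(r)=r-\ln r-1, \tag{2}$$

with $\mu,\nu>0$, introduced for optimization problems by Attouch and Teboulle [1].

Beyond optimization, convergence of interior proximal methods has mostly been obtained in one of the following ways (see the account in [8]):

a) Strengthening monotonicity to paramonotonicity, as in [6], or assuming the cut property of [7].

b) Passing to weighted averages of the iterates, as in [9] and, recently, [12].

c) Working with a specially scaled distance ([2], [4], [20]) or with a feasible set of special shape ([11]).

Gárciga Otero and Iusem [8] studied (2) for maximal monotone $T$, with $S\neq\emptyset$ and $\inf_k\lambda_k>0$. Their main result, Theorem 4.6, assumes also that $\mathbb{R}^n_+\subset\operatorname{int}(D(T))$. It states that the averages $(x^k,w^k)$ of the iterates and of the associated operator values are bounded, and that all their cluster points are solution pairs. The proof combines a three-point inequality from [1], the vanishing of the steps, local boundedness of monotone operators, and the transportation formula and closedness theorem for $\varepsilon$-enlargements from [5]. A shorter route (Theorem 4.7 and Remark 4.8 of [8]) uses the three-point inequality and the maximality of the sum of $T$ and a normal cone operator, but says nothing about $w^k$.

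In Section 4 we prove the full statement with none of these tools. The iteration yields two scalar inequalities, both of which telescope. In the limit, one gives the sign of the dual average and the other gives complementarity. The lower bound on $w^k$ supplied by the first also leads to an upper bound, so that local boundedness is not needed. As a result, the interiority assumption can be relaxed to $D(T)\cap\mathbb{R}^n_{++}\ne\emptyset$, without which the method cannot take a step, and $\inf_k\lambda_k>0$ can be relaxed to $\sum_k\lambda_k=\infty$.

The ingredients have a history. Averaging the monotonicity inequality goes back at least to Bruck [3] and Lions [13], and it underlies the transportation formula. Telescoping logarithms is the classical way of computing time averages in Lotka–Volterra systems (see [10]). A combination of our two inequalities is the basic estimate of [1] and [8]; the simplification comes from using them separately.

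Section 5 is an addition, on which Section 4 does not depend. Convergence of $\{y^k\}$ itself is proved in Theorem 4.4 of [8] under the cut property. Without that property, Remark 4.10 of [8] leaves it open, and Remark 4.11 conjectures that at least $\{x^k\}$ converges. We show that both sequences converge to a solution when $T$ is maximal monotone, $S\ne\emptyset$, $D(T)\cap\mathbb{R}^n_{++}\neq\emptyset$ and $\inf_k\lambda_k>0$.

The closest precedent we know for this second result is Orabona's convergence theorem [16] for optimistic multiplicative weights with small constant steps, on smooth convex-concave problems over simplices. From it we take the plan of measuring the distance to a cluster point not yet known to be a solution, and of controlling the error through coordinates which must grow near that point. A point-to-set operator does not single out such coordinates. We use weighted geometric means instead, in the manner of the average Lyapunov functions of population dynamics [10].

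## 2 Preliminaries

Inner products and norms are Euclidean, inequalities between vectors are componentwise, and $G(T)=\{(z,u):u\in T(z)\}$ is the graph of $T$.

**Definition 2.1.** $T$ is *monotone* if $\langle u-u',z-z'\rangle\ge0$ for all $(z,u),(z',u')\in G(T)$. It is *maximal monotone* if, in addition, no pair can be added to its graph without destroying monotonicity, that is,

$$\langle w-u,x-z\rangle\ge0\ \text{ for all }(z,u)\in G(T)\quad\Longrightarrow\quad w\in T(x). \tag{3}$$

The next notion appears only in our comparisons with earlier results.

**Definition 2.2.** NCP($T$) has the *cut property* if every $z\in\mathbb{R}^n_+$ which satisfies $\langle u,x^*-z\rangle\ge0$ for some $u\in T(z)$ and some $x^*\in S$ belongs to $S$.

The following classical facts serve only to show that the iterates exist.

**Proposition 2.3.**

i) *The subdifferential of a proper lower semicontinuous convex function on $\mathbb{R}^n$ is maximal monotone.*

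ii) *If $T_1,T_2$ are maximal monotone and $D(T_1)\cap\operatorname{int}(D(T_2))\ne\emptyset$, then $T_1+T_2$ is maximal monotone.*

iii) *If $U$ is maximal monotone and $\nu>0$, then for each $b\in\mathbb{R}^n$ there is exactly one $y$ such that $b\in U(y)+\nu y$.*

*Proof.* See [17], [18] and [15], respectively. □

## 3 The proximal algorithm

Fix $\mu,\nu>0$ and a sequence $\{\lambda_k\}$ of positive numbers. We keep the name given to the method in [8].

**Algorithm EPNLC:**

**Initialization:** Take $y^0\in\mathbb{R}^n_{++}$.

**Step 1:** For $k\ge1$, compute $y^k\in\mathbb{R}^n_{++}$ and $v^k\in T(y^k)$ such that

$$\lambda_kv^k_j+\nu(y^k_j-y^{k-1}_j)+\mu\varphi'(y^k_j/y^{k-1}_j)=0\qquad(1\le j\le n). \tag{4}$$

**Step 2:** Set

$$\sigma_k=\sum_{\ell=1}^k\lambda_\ell,\qquad x^k=\frac1{\sigma_k}\sum_{\ell=1}^k\lambda_\ell y^\ell,\qquad w^k=\frac1{\sigma_k}\sum_{\ell=1}^k\lambda_\ell v^\ell. \tag{5}$$

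As in [8], $\{y^k\}$ is the *proximal sequence* and $\{x^k\}$ is the *ergodic sequence*. Since $\varphi'(r)=1-1/r$, equation (4) reads

$$\lambda_kv^k_j=\Big(\nu+\frac{\mu}{y^k_j}\Big)\big(y^{k-1}_j-y^k_j\big). \tag{6}$$

For completeness, we include the standard existence argument (cf. Theorem 3.1 of [8]).

**Theorem 3.1.** *If $T$ is maximal monotone and $D(T)\cap\mathbb{R}^n_{++}\ne\emptyset$, then Step 1 determines a unique pair $(y^k,v^k)$ for every $k\geq1$.*

*Proof.* Given $y^{k-1}\in\mathbb{R}^n_{++}$, let $q(y)=\mu\sum_j(y_j-y_j^{k-1}\ln y_j)$ on $\mathbb{R}^n_{++}$ and $q=+\infty$ elsewhere. This function is proper, convex and lower semicontinuous, and $D(\partial q)=\mathbb{R}^n_{++}$. Step 1 amounts to solving $\nu y^{k-1}\in(\lambda_kT+\partial q)(y)+\nu y$. By Proposition 2.3 there is exactly one solution $y^k$, and (6) then determines $v^k$. □

## 4 Convergence analysis of the ergodic sequence

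For $t>0$, put

$$g(t)=\nu t+\mu\ln t,\qquad h(t)=\frac\nu2t^2+\mu t,$$

so that $g$ is concave, $h$ is convex and $h'(t)=tg'(t)$. Put also

$$s_k=\frac1{\sigma_k}\sum_{\ell=1}^k\lambda_\ell\langle v^\ell,y^\ell\rangle .$$

**Proposition 4.1.** *If $T$ is monotone, then the sequences generated by Algorithm EPNLC satisfy, for all $k\geq 1$,*

$$\sigma_kw^k_j\ge g(y^0_j)-g(y^k_j)\quad(1\le j\le n),\qquad\quad \sigma_ks_k\le\sum_{j=1}^n\big[h(y^0_j)-h(y^k_j)\big], \tag{7}$$

$$\langle w^k,z\rangle+\langle u,x^k-z\rangle\le s_k\qquad\text{for all }(z,u)\in G(T). \tag{8}$$

*Proof.* By (6), $\lambda_kv^k_j=g'(y^k_j)(y^{k-1}_j-y^k_j)$, and hence $\lambda_kv^k_jy^k_j=h'(y^k_j)(y^{k-1}_j-y^k_j)$. As $g$ lies below its tangents and $h$ lies above its tangents,

$$\lambda_kv^k_j\ge g(y^{k-1}_j)-g(y^k_j),\qquad \lambda_kv^k_jy^k_j\le h(y^{k-1}_j)-h(y^k_j). \tag{9}$$

Summation gives (7). Inequality (8) is the average, with weights $\lambda_\ell/\sigma_k$, of the inequalities $\langle v^\ell-u,y^\ell-z\rangle\ge0$ for $1\le\ell\le k$. □

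We can now prove the main theorem.

**Theorem 4.2.** *Let $T$ be maximal monotone, with $D(T)\cap\mathbb{R}^n_{++}\ne\emptyset$ and $S\ne\emptyset$, and let $\sum_k\lambda_k=\infty$. Then $\{y^k\}$, $\{x^k\}$ and $\{w^k\}$ are bounded, and every cluster point $(x,w)$ of $\{(x^k,w^k)\}$ satisfies $w\in T(x)$, $x\ge0$, $w\ge0$ and $\langle w,x\rangle=0$.*

*Proof.* Take a solution pair $(x^*,u^*)$ as $(z,u)$ in (8). Since $\langle u^*,x^k-x^*\rangle=\langle u^*,x^k\rangle\ge0$, we get $\langle w^k,x^*\rangle\le s_k$, and then (7) gives

$$\sum_{j=1}^n\big[h(y^k_j)-x^*_jg(y^k_j)\big]\le\sum_{j=1}^n\big[h(y^0_j)-x^*_jg(y^0_j)\big].$$

As $h(t)-x_j^*g(t)\ge\frac\nu2t^2-x_j^*(\nu+\mu)t$, the sequence $\{y^k\}$ is bounded, and so is $\{x^k\}$. Since $g$ is increasing and $h\geq0$, (7) now provides a constant $C>0$ such that

$$w^k_j\ge-C/\sigma_k,\qquad s_k\le C/\sigma_k\qquad\text{for all } j,k. \tag{10}$$

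Next take $(z,u)=(y^1,v^1)$ in (8). This bounds $\langle w^k,y^1\rangle$ from above. The components of $y^1$ are positive and those of $w^k$ are bounded below, so $\{w^k\}$ is bounded.

Let $(x,w)$ be a cluster point of $\{(x^k,w^k)\}$. Clearly $x\ge0$. Since $\sigma_k\to\infty$, (10) and (8) give $w\ge0$ and $\langle w,z\rangle+\langle u,x-z\rangle\le0$ for all $(z,u)\in G(T)$. Therefore

$$\langle w-u,x-z\rangle\ \ge\ \langle w,x\rangle\ \ge\ 0\qquad\text{for all }(z,u)\in G(T). \tag{11}$$

By maximality, $w\in T(x)$. We may thus take $(z,u)=(x,w)$ in (11), which gives $\langle w,x\rangle=0$. □

The hypotheses of Theorem 4.6 in [8] imply those above, so that theorem is proved in full. Theorem 4.7 of [8] follows as well.

**Corollary 4.3.** *If the hypotheses of Theorem 4.2 hold and $D(T)\subset\mathbb{R}^n_+$, then $0\in T(x)$ for every cluster point $x$ of $\{x^k\}$.*

*Proof.* Since $\{w^k\}$ is bounded, $x$ is part of a cluster point $(x,w)$ of $\{(x^k,w^k)\}$. For $(z,u)\in G(T)$, (11) gives $\langle0-u,x-z\rangle\ge\langle w,z\rangle\ge0$. Now apply (3). □

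## 5 Convergence analysis of the proximal sequence

Throughout this section we assume:

**(H)** $T$ is maximal monotone, $D(T)\cap\mathbb{R}^n_{++}\ne\emptyset$, $S\ne\emptyset$, and $\lambda_k\ge\bar\lambda>0$ for all $k$.

In particular, $\{y^k\}$ is bounded, by Theorem 4.2. For $z\in\mathbb{R}^n_+$ and $y\in\mathbb{R}^n_{++}$, consider the regularized entropy of [1],

$$E(z,y)=\frac\nu2\|y-z\|^2+\mu\sum_{j=1}^n\Big[y_j-z_j+z_j\ln\frac{z_j}{y_j}\Big],$$

with $0\ln0=0$. The brackets are nonnegative, so $E(z,y)\ge\frac\nu2\|y-z\|^2$. Also, $E(z,y)\to0$ as $y\to z$. The next lemma recovers some estimates of [8], together with boundedness of $\{v^k\}$ under (H) alone.

**Lemma 5.1.** *Assume (H). For all $z\in\mathbb{R}^n_+$ and $k\ge1$,*

$$E(z,y^k)\le E(z,y^{k-1})+\lambda_k\langle v^k,z-y^k\rangle-\frac\nu2\|y^k-y^{k-1}\|^2. \tag{12}$$

*Moreover, $y^k-y^{k-1}\to0$, $v^k_jy^k_j\to0$ for each $j$, and $\{v^k\}$ is bounded.*

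*Proof.* Up to a term depending only on $z$, $E(z,y)$ equals $\sum_j[h(y_j)-z_jg(y_j)]$. Since $h$ is quadratic, the two sides of the second inequality in (9) differ by exactly $\frac\nu2(y^k_j-y^{k-1}_j)^2$. Combining this with the first inequality, multiplied by $z_j$, and summing over $j$, we obtain (12).

For a solution pair $(x^*,u^*)$ we have $\langle v^k,x^*-y^k\rangle\le\langle u^*,x^*-y^k\rangle\le0$. Thus (12) with $z=x^*$ shows that $\sum_k\|y^k-y^{k-1}\|^2<\infty$. By (6),

$$v^k_jy^k_j=\frac{(\mu+\nu y^k_j)(y^{k-1}_j-y^k_j)}{\lambda_k}\to0,\qquad v^k_j\ge-\frac{\mu+\nu y^k_j}{\bar\lambda}.$$

So the components of $v^k$ are bounded below. By monotonicity, $\langle v^k,y^1\rangle\le\langle v^k,y^k\rangle-\langle v^1,y^k-y^1\rangle$, which is bounded above. As $y^1\in\mathbb{R}^n_{++}$, $\{v^k\}$ is bounded. □

If $z$ is not known to be a solution, the middle term on the right of (12) may be positive. We show that near a cluster point it is dominated by the increment of a continuous function.

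**Proposition 5.2.** *Assume (H), and let $z$ be a cluster point of $\{y^k\}$. There exist a continuous function $P:\mathbb{R}^n_+\to\mathbb{R}_+$, constants $M,c,\delta>0$ and an index $k_0\geq1$ such that*

$$\langle v^k,z-y^k\rangle\le MP(y^k), \tag{13}$$

$$c\lambda_kP(y^k)\le P(y^k)-P(y^{k-1}) \tag{14}$$

*whenever $k\ge k_0$ and $\|y^k-z\|\le\delta$.*

*Proof.* Let $V$ be the set of vectors $u$ such that $(z,u)$ is a cluster point of $\{(y^k,v^k)\}$, and let $K$ be its convex hull. By Lemma 5.1, $V$ is nonempty and compact, and hence so is $K$. Every $u\in V$ satisfies $u_jz_j=0$ for all $j$, by the same lemma. It also satisfies $\langle v^k-u,y^k-z\rangle\ge0$ for all $k$, as a limit of monotonicity inequalities. Both properties pass to convex combinations, so

$$\langle v^k,z-y^k\rangle\le-\langle u,y^k\rangle\qquad\text{for all }u\in K,\ k\ge1. \tag{15}$$

Let $\mathcal A$ be the family of sets $A\subset\{1,\dots,n\}$ for which $K$ does not meet the closed convex cone $\{u:u_j\ge0\text{ for all }j\in A\}$. Note that $\emptyset\notin\mathcal A$. For $A\in\mathcal A$, strict separation of $K$ from this cone gives a vector $\alpha^A\ge0$, vanishing outside $A$, such that $\max_{u\in K}\langle\alpha^A,u\rangle<0$. Normalize it so that $\sum_j\alpha^A_j=1$, and define

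$$P_A(y)=\prod_{j:\,\alpha^A_j>0}y_j^{\alpha^A_j},\qquad P=\sum_{A\in\mathcal A}P_A,$$

with $P=0$ if $\mathcal A$ is empty. Each $P_A$ is a weighted geometric mean. Hence it is continuous and concave on $\mathbb{R}^n_+$, and $P_A(y)\ge\min_{j\in A}y_j$.

To prove (13), fix $k$ and let $A=\{j:y^k_j>P(y^k)\}$. If $A$ belonged to $\mathcal A$, we would have $P(y^k)\ge\min_{j\in A}y^k_j>P(y^k)$. So some $u\in K$ is nonnegative on $A$, and for this $u$,

$$-\langle u,y^k\rangle\le\sum_{j\notin A}|u_j|\,y^k_j\le MP(y^k),\qquad\text{where } M=1+\max_{u'\in K}\sum_j|u'_j|.$$

Together with (15), this gives (13).

To prove (14), define $r^k$, using (6), by

$$r^k_j=\frac{y^{k-1}_j-y^k_j}{\lambda_ky^k_j}=\frac{v^k_j}{\mu+\nu y^k_j}.$$

If $(y^k,v^k)\to(z,u)$ along a subsequence, then $r^k\to u/\mu$ along it, because $u_jz_j=0$ for all $j$. Choose $c>0$ such that $\langle\alpha^A,u\rangle\le-2c\mu$ for all $u\in K$ and $A\in\mathcal A$. Then there are $\delta>0$ and $k_0$ such that

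$$\langle\alpha^A,r^k\rangle\le-c\qquad\text{whenever } A\in\mathcal A,\ k\ge k_0,\ \|y^k-z\|\le\delta.$$

Otherwise, one fixed $A$ would violate this inequality along a subsequence on which $y^k\to z$ and $v^k$ converges to some $u\in V$, and we would get $\langle\alpha^A,u\rangle\ge-c\mu$. For $k\ge k_0$ with $\|y^k-z\|\le\delta$, concavity now gives

$$P_A(y^{k-1})-P_A(y^k)\le\langle\nabla P_A(y^k),y^{k-1}-y^k\rangle=\lambda_kP_A(y^k)\langle\alpha^A,r^k\rangle\le-c\lambda_kP_A(y^k).$$

Summing over $A\in\mathcal A$ yields (14). □

**Theorem 5.3.** *Under (H), the sequences $\{y^k\}$ and $\{x^k\}$ converge to one and the same solution of NCP($T$).*

*Proof.* Let $z$ be a cluster point of $\{y^k\}$, and take $P,M,c,\delta,k_0$ from Proposition 5.2. Suppose that $\{y^k\}$ does not converge to $z$. Then, for some $\varepsilon\in(0,\delta]$, infinitely many iterates lie outside the closed ball $B$ with center $z$ and radius $\varepsilon$.

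Choose indices $m_i\ge k_0$ with $m_i\to\infty$, $y^{m_i}\in B$ and $y^{m_i}\to z$. Let $p_i\ge m_i$ be the largest index such that $y^{m_i},\dots,y^{p_i}$ all lie in $B$. Since $y^{p_i+1}\notin B$ and the steps tend to zero, $\|y^{p_i}-z\|\to\varepsilon$. Since $P$ is uniformly continuous on bounded subsets of $\mathbb{R}^n_+$, (14) gives

$$0\le c\bar\lambda P(y^{p_i})\le P(y^{p_i})-P(y^{p_i-1})\to0.$$

For $m_i<k\le p_i$, (12), (13) and (14) imply

$$E(z,y^k)-E(z,y^{k-1})\le\frac Mc\big[P(y^k)-P(y^{k-1})\big].$$

Summing over these $k$ and using $P\geq0$, we obtain

$$\frac\nu2\|y^{p_i}-z\|^2\le E(z,y^{p_i})\le E(z,y^{m_i})+\frac McP(y^{p_i})\to0,$$

a contradiction. Thus $y^k\to z$. Since $\sigma_k\to\infty$, the averages $x^k$ also converge to $z$, and $z\in S$ by Theorem 4.2. □

**Remark 5.4.** Theorem 5.3 contains Theorem 4.4 of [8]. If one is content to assume the cut property, as is done there, Proposition 5.2 can be skipped and the argument of [8] applies directly after Lemma 5.1. Indeed, (12) with $z=x^*\in S$ shows that $\langle v^k,x^*-y^k\rangle\to0$. By (3), $G(T)$ is closed, so a cluster point $(z,u)$ of $\{(y^k,v^k)\}$ satisfies $u\in T(z)$ and $\langle u,x^*-z\rangle=0$. The cut property gives $z\in S$. Then $E(z,y^k)$ is nonincreasing and tends to zero along a subsequence, whence $y^k\to z$.

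**Remark 5.5.** Our results concern exact iterations and monotone operators. We do not treat the pseudomonotone case or the inexact iterations considered in Proposition 4.5 and Remark 4.9 of [8]. We also make no claim that $\{v^k\}$ or $\{w^k\}$ converges, or that $\{y^k\}$ converges when $\inf_k\lambda_k=0$.

## References

[1] Attouch, H., Teboulle, M. Regularized Lotka-Volterra dynamical system as a continuous proximal-like method in optimization. *Journal of Optimization Theory and Applications* **121** (2004) 541–570.

[2] Auslender, A., Teboulle, M., Ben-Tiba, S. A logarithmic-quadratic proximal method for variational inequalities. *Computational Optimization and Applications* **12** (1999) 31–40.

[3] Bruck, R.E. On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. *Journal of Mathematical Analysis and Applications* **61** (1977) 159–164.

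[4] Burachik, R., Dutta, J. Inexact proximal point methods for variational inequality problems. *SIAM Journal on Optimization* **20** (2010) 2653–2678.

[5] Burachik, R.S., Svaiter, B.F. $\varepsilon$-enlargements of maximal monotone operators in Banach spaces. *Set-Valued Analysis* **7** (1999) 117–132.

[6] Censor, Y., Iusem, A.N., Zenios, S.A. An interior point method with Bregman functions for the variational inequality problem with paramonotone operators. *Mathematical Programming* **81** (1998) 373–400.

[7] Crouzeix, J.P., Marcotte, P., Zhu, D. Conditions ensuring the applicability of cutting-plane methods for solving variational inequalities. *Mathematical Programming* **88** (2000) 521–539.

[8] Gárciga Otero, R., Iusem, A. A proximal method with logarithmic barrier for nonlinear complementarity problems. Manuscript dated November 6, 2014.

[9] Güler, O. Ergodic convergence in proximal point algorithms with Bregman functions. In *Advances in Optimization and Approximation*, Kluwer, Dordrecht (1994) 155–165.

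[10] Hofbauer, J., Sigmund, K. *Evolutionary Games and Population Dynamics*. Cambridge University Press, Cambridge (1998).

[11] Langenberg, N. On the cutting plane property and the Bregman proximal point algorithm. *Journal of Convex Analysis* **18** (2011) 601–619.

[12] Laude, E. All roads lead to Rome: path-following augmented Lagrangian methods via Bregman proximal regularization. arXiv:2602.15710 (2026).

[13] Lions, P.-L. Une méthode itérative de résolution d'une inéquation variationnelle. *Israel Journal of Mathematics* **31** (1978) 204–208.

[14] Martinet, B. Régularisation d'inéquations variationnelles par approximations successives. *Revue Française d'Informatique et de Recherche Opérationnelle* **4** (1970) 154–158.

[15] Minty, G.J. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* **29** (1962) 341–346.

[16] Orabona, F. Last-iterate convergence of optimistic multiplicative weight update. arXiv:2606.11773 (2026).

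[17] Rockafellar, R.T. *Convex Analysis*. Princeton University Press, Princeton (1970).

[18] Rockafellar, R.T. On the maximality of sums of nonlinear monotone operators. *Transactions of the American Mathematical Society* **149** (1970) 75–88.

[19] Rockafellar, R.T. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization* **14** (1976) 877–898.

[20] Silva, P.J.S., Eckstein, J., Humes, C. Jr. Rescaling and stepsize selection in proximal methods using separable generalized distances. *SIAM Journal on Optimization* **12** (2001) 238–261.
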